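# THE OSCILLATION OF MULTIVARIATE EMPIRICAL PROCESSES: A PROOF BY ONE-SIDED CHAINING

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of Stute's exact almost sure law for the oscillation modulus of the multivariate empirical process, and of his finite sample bounds. A rectangle is approximated from outside to bound an excess of observations, and from inside to bound a deficit. In both cases the corrections involve only lower binomial tails, which are sub-Gaussian at every scale.

*Key words and phrases.* Multivariate empirical process, oscillation modulus, chaining, kernel density estimators.

## 0. Introduction.

Stute (1984) found the exact almost sure size of the largest increment of a multivariate empirical process over small rectangles. This note reproves that law, his Theorem 2.1, together with its variants and the accompanying tail bounds, his Theorems 2.2, 2.3 and 1.4–1.7.

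On a finite grid of rectangles, Bernstein's inequality already gives the right constant. The difficulty is to pass from the grid to all rectangles. Stute does this by induction on the dimension, adapting a conditioning argument of Kiefer (1961), and he refers to Stute (1982) for the almost sure part. J. H. J. Einmahl (1987) and Einmahl and Ruymgaart (1987) use maximal inequalities obtained by comparison with a Poisson process. Alexander (1987) treats Vapnik–Chervonenkis classes. The modern route combines Talagrand's inequality with an entropy bound for an expected supremum; see U. Einmahl and Mason (2000), Giné and Guillou (2002), and Mason (2004), whose Corollary 2 is a functional form of Stute's law. A recent instance of the grid-and-remainder scheme is Ahidar-Coutrix (2026).

Our starting point is chaining with inner and outer approximations, which goes back to Dudley (1978). Its usual obstacle is that the count in a very small set has a Poisson upper tail. One must therefore stop the chain at a carefully chosen level, or truncate its links as in Bass (1985) and Ossiander (1987). This obstacle can be avoided. If $A_1\supset A_2\supset\cdots$ and $S$ is additive, then

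$$S(A_r)=S(A_1)-\sum_{k<r}S(A_k\setminus A_{k+1}),$$

so an *upper* bound for $S(A_r)$ needs only *lower* bounds on the links. An increasing chain does the same for $-S$. Lower tails of sums of independent nonnegative variables are sub-Gaussian without restriction (see, e.g., Maurer, 2003). Hence both chains can be run to infinity, and one union bound finishes the job.

This use of two one-sided chains, which we have not found in the literature, is our contribution. The other steps are standard. The proof needs no Poissonization, symmetrization, Markov property or concentration inequality for suprema. Its tools are Doob's inequality, Stirling's formula and the Borel–Cantelli lemma.

Section 1 contains the finite sample bounds and Section 2 the main theorem. Section 3 applies them to kernel estimators. The longer proofs are in Section 4. The main theorem depends only on Lemma 1.1, Theorems 1.2 and 1.3, and Lemmas 2.2 and 2.3.

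Throughout, $\xi_1,\xi_2,\dots$ are independent random vectors in $\mathbb R^d$, defined on a complete probability space, with law $\mu$ and distribution function $H$. Put

$$S_n(A)=\sum_{i=1}^n\bigl(1_A(\xi_i)-\mu(A)\bigr),\qquad \alpha_n(A)=n^{-1/2}S_n(A).$$

A *rectangle* is a set $I=(\mathbf x,\mathbf y]=\prod_i(x_i,y_i]$, with *sides* $y_i-x_i$. We fix a product $I_0$ of intervals of finite lengths $w_1,\dots,w_d>0$, for example the unit cube. The oscillation modulus is

$$\omega_n(\mathbf a)=\sup\{|\alpha_n(I)|: I=(\mathbf x,\mathbf y]\subset I_0,\ y_i-x_i\le a_i\text{ for all }i\}.$$

Finally, $\mathscr J(a,b)$ is the class of rectangles in $I_0$ with all sides in $[a,b]$.

## 1. Local deviations.

We begin with the classical bounds for a single set. What matters is that the first has no linear term in $u$.

**LEMMA 1.1.** *If $\mu(A)\le p$, then for all $n\ge1$ and $u>0$,*

$$\mathbb P\Bigl(\max_{m\le n}\,[-S_m(A)]>\sqrt{2npu}\Bigr)\le e^{-u},\tag{1.1}$$

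$$\mathbb P\Bigl(\max_{m\le n}|S_m(A)|>\sqrt{2npu}+u/3\Bigr)\le 2e^{-u}.\tag{1.2}$$

PROOF. We may assume $p>0$. For real $\lambda$ we have $\mathbb Ee^{\lambda S_1(A)}\le\exp[p(e^\lambda-1-\lambda)]$. Doob's inequality therefore gives, for $\lambda>0$,

$$\mathbb P\bigl(\max_{m\le n}[\pm S_m(A)]>x\bigr)\le\exp[-\lambda x+np(e^{\pm\lambda}-1\mp\lambda)].$$

Let $\lambda_0=\sqrt{2u/(np)}$. For the minus sign, use $e^{-\lambda}-1+\lambda\le\lambda^2/2$ with $\lambda=\lambda_0$ and $x=\sqrt{2npu}$. For the plus sign, use $e^\lambda-1-\lambda\le\lambda^2/[2(1-\lambda/3)]$ with $1/\lambda=1/\lambda_0+1/3$ and $x=\sqrt{2npu}+u/3$. In each case the exponent is at most $-u$. □

The basic inequality extends (1.2) to all rectangles in a given set, at an arbitrarily small cost.

**THEOREM 1.2.** *For each $\varepsilon>0$ there is $C=C(d,\varepsilon)$ with the following property. Let $B$ be a Borel set such that the restriction of $\mu$ to $B$ has continuous marginals, and let $n\ge1$, $u>0$. Outside an event of probability at most $Ce^{-u}$,*

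$$|S_m(I)|\le\bigl(\sqrt{\mu(I)}+\varepsilon\sqrt{\mu(B)}\bigr)\sqrt{2nu}+u/3\tag{1.3}$$

*for all $m\le n$ and all rectangles $I\subset B$.*

The proof is in Section 4. A covering makes the bound global.

**THEOREM 1.3.** *Suppose that $H$ has a density $f\le M$ on $I_0$. Let $a_1,\dots,a_d>0$ and $h=a_1\cdots a_d$. Outside an event of probability at most $C(d,\varepsilon)\,e^{-u}\prod_i\lceil w_i/a_i\rceil$,*

$$|S_m(I)|\le\bigl(\sqrt{\mu(I)}+\varepsilon\sqrt{Mh}\bigr)\sqrt{2nu}+u/3\tag{1.4}$$

*for all $m\le n$ and all rectangles $I\subset I_0$ with sides at most $a_1,\dots,a_d$.*

PROOF. Let $\mathbf z$ be the lower corner of $I_0$. Each such $I$ lies in one of the sets

$$B=I_0\cap\prod_i\bigl(z_i+j_ia_i,\ z_i+(j_i+2)a_i\bigr],\qquad j_i\in\mathbb Z,\quad 0\le j_i<w_i/a_i,\tag{1.5}$$

and $\mu(B)\le2^dMh$. Apply Theorem 1.2 to each of them, with $2^{-d/2}\varepsilon$ in place of $\varepsilon$. □

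Different choices of $B$ give Theorems 1.4–1.7 of Stute (1984), in that order.

**COROLLARY 1.4.** *Let $H$ have uniform marginals and let $I_0=[0,1]^d$. Let $0<\delta<1$, $s>0$ and $0<a_i\le1$, and put $h=\prod a_i$, $a_*=\min a_i$.*

(a) *If $s\le\delta\sqrt{nH(\mathbf a)}$, then*

$$\mathbb P\Bigl(\sup_{\mathbf 0\le\mathbf t\le\mathbf a}|\alpha_n((\mathbf 0,\mathbf t])|>s\sqrt{H(\mathbf a)}\Bigr)\le C(d,\delta)\,e^{-(1-\delta)s^2/2}.$$

(b) *If $H$ has a density $f\le M$ and $s\le\delta\sqrt{nMh}$, then*

$$\mathbb P\bigl(\omega_n(\mathbf a)>s\sqrt{Mh}\bigr)\le C(d,\delta)\,h^{-1}e^{-(1-\delta)s^2/2}.$$

(c) *Let $H$ have a continuous density $f\ge f_0>0$ on $I_0$, and let $0<c_1\le c_2$. For all small $a>0$ and $s\le\delta\sqrt{nf_0(c_1a)^d}$,*

$$\mathbb P\Bigl(\sup_{I\in\mathscr J(c_1a,c_2a)}\frac{|\alpha_n(I)|}{\sqrt{\mu(I)}}>s\Bigr)\le C(d,\delta,c_1,c_2)\,a^{-d}e^{-(1-\delta)s^2/2}.$$

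(d) *For each $c>0$ there is $\gamma=\gamma(c)>0$ such that, if $s\le c\sqrt n\,a_*$,*

$$\mathbb P(\omega_n(\mathbf a)>s)\le C(d)\,a_*^{-1}e^{-\gamma s^2/a_*}.$$

Since $M\ge1$ and $a_*^d\le h\le1$, part (b) contains Stute's Theorem 1.5. It needs neither continuity of $f$ nor a lower bound on $f$. His auxiliary comparison inequality (Lemma 1.2 there) is neither used nor reproved.

## 2. Asymptotic results.

Let $a_n>0$, $h_n=a_n^d$ and $L_n=\ln(1/h_n)$. From now on we assume

$$L_n/(nh_n)\to0,\qquad L_n/\ln\ln n\to\infty.\tag{2.1}$$

In particular $h_n\to0$ and $nh_n\to\infty$. These are Stute's conditions for a bandsequence, without his monotonicity requirements. The main theorem below contains his Theorems 2.1–2.3.

**THEOREM 2.1.** *Suppose that $H$ has a bounded continuous density $f$ on $I_0$, and let $M=\sup_{I_0}f$. Then with probability one*

$$\lim_{n\to\infty}\frac{\omega_n(a_n,\dots,a_n)}{\sqrt{2h_nL_n}}=\sqrt M.\tag{2.2}$$

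*If also $f\ge f_0>0$ on $I_0$, then for $0<c_1\le c_2<\infty$, with probability one,*

$$\lim_{n\to\infty}\ \sup_{I\in\mathscr J(c_1a_n,c_2a_n)}\frac{|\alpha_n(I)|}{\sqrt{2\mu(I)L_n}}=1.\tag{2.3}$$

The upper and lower bounds come from two lemmas, proved in Section 4.

**LEMMA 2.2.** *Suppose that $H$ has a density $f\le M$ on $I_0$, and let $c,\eta>0$. With probability one, for all large $n$ and all $I\in\mathscr J(0,ca_n)$,*

$$|\alpha_n(I)|\le\bigl(\sqrt{\mu(I)}+\eta\sqrt{h_n}\bigr)\sqrt{2L_n}.$$

**LEMMA 2.3.** *Suppose that on a cube $Q$, $H$ has a density bounded away from zero and infinity. Let $c>0$ and $0<\tau<1$. With probability one, for all large $n$, some cube $I\subset Q$ of side $ca_n$ satisfies $\alpha_n(I)>\tau\sqrt{2\mu(I)L_n}$.*

PROOF OF THEOREM 2.1. The case $M=0$ is trivial. The rectangles in (2.2) have $\mu(I)\le Mh_n$, and those in (2.3) have $\mu(I)\ge f_0c_1^dh_n$. Both upper bounds therefore follow from Lemma 2.2 as $\eta\downarrow0$.

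For the lower bound in (2.2), use Lemma 2.3 with $c=1$ and a cube $Q\subset I_0$ on which $f\ge\tau M$. For (2.3), use it with $c=c_1$ and any cube $Q\subset I_0$. Then let $\tau\uparrow1$. □

## 3. Kernel density estimators.

Stute's application to density estimation, his Theorem 3.1, follows as well. Let

$$f_n(\mathbf t)=\frac1{nh_n}\sum_{i=1}^nK\Bigl(\frac{\mathbf t-\xi_i}{a_n}\Bigr).$$

Since $f_n(\mathbf t)$ may use observations just outside $I_0$, we state the hypothesis on $f$ for a neighbourhood.

**THEOREM 3.1.** *Let $K$ be a continuous probability density with bounded support and finite Hardy–Krause variation. Let $H$ have a continuous positive density $f$ on a neighbourhood of the closure of $I_0$. Under (2.1), with probability one,*

$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{2L_n}}\ \sup_{\mathbf t\in I_0}\frac{|f_n(\mathbf t)-\mathbb Ef_n(\mathbf t)|}{\sqrt{f(\mathbf t)}}=\Bigl(\int K^2\Bigr)^{1/2}.$$

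## 4. Proofs.

PROOF OF THEOREM 1.2. We may assume $b=\mu(B)>0$. Taking $C\ge e$, we may also assume $u\ge1$.

*The grids.* For $k\ge1$, cut the $i$th axis at the quantiles of order $j2^{-k}$, $0<j<2^k$, of the $i$th marginal of $\mu(\cdot\mid B)$. This gives nested partitions of each axis into $2^k$ left-open intervals. The slab over any one interval meets $B$ in measure $2^{-k}b$. Let $\mathscr G_k$ consist of the sets $B\cap\prod_iJ_i$, where each $J_i$ is a possibly empty union of consecutive intervals. Then $\mathscr G_k\subset\mathscr G_{k+1}$ and $|\mathscr G_k|\le4^{dk}$.

Given a rectangle $I\subset B$, round each of its $d$ intervals inwards, respectively outwards, to the $k$th partition, and intersect the product with $B$. We obtain sets $I_k^-\subset I\subset I_k^+$ in $\mathscr G_k$. The sets $I_k^-$ increase with $k$, and the sets $I_k^+$ decrease. Since $I_k^+\setminus I_k^-$ is covered by $2d$ slabs,

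$$\mu(I_k^+\setminus I_k^-)\le p_k:=2d\,2^{-k}b.$$

Thus the links $I_k^+\setminus I_{k+1}^+$ and $I_{k+1}^-\setminus I_k^-$ belong to

$$\mathscr D_k=\{G\setminus G':\ G,G'\in\mathscr G_{k+1},\ \mu(G\setminus G')\le p_k\},$$

and $|\mathscr D_k|\le16^{d(k+1)}\le e^{6dk}$. Choose $l=l(d,\varepsilon)\ge1$ so large that

$$\sqrt{p_l}+\sum_{k\ge l}\sqrt{7dk\,p_k}\le\varepsilon\sqrt b.\tag{4.1}$$

*The union bound.* Apply (1.2) to the sets in $\mathscr G_l$, and apply (1.1), with $7dku$ in place of $u$, to those in $\mathscr D_k$. For all $m\le n$ we get

$$|S_m(G)|\le\sqrt{\mu(G)}\sqrt{2nu}+u/3\qquad(G\in\mathscr G_l),\tag{4.2}$$

$$-S_m(D)\le\sqrt{7dk\,p_k}\,\sqrt{2nu}\qquad(D\in\mathscr D_k,\ k\ge l),\tag{4.3}$$

outside an event of probability at most

$$2\cdot4^{dl}e^{-u}+\sum_{k\ge1}e^{6dk-7dku}\le(2\cdot4^{dl}+2)\,e^{-u}.$$

*The two chains.* Counts are nonnegative, so $-S_m(A)\le n\mu(A)$ for every $A$. Use this for $A=I_r^+\setminus I$ and for $A=I\setminus I_r^-$, where $r>l$. By additivity,

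$$\begin{aligned}
S_m(I)&\le\ \ \,S_m(I_l^+)-\sum_{k=l}^{r-1}S_m(I_k^+\setminus I_{k+1}^+)+np_r,\\
-S_m(I)&\le-S_m(I_l^-)-\sum_{k=l}^{r-1}S_m(I_{k+1}^-\setminus I_k^-)+np_r.
\end{aligned}$$

Every link has a minus sign, so (4.3) applies to all of them. Bound the first terms by (4.2), using $\mu(I_l^\pm)\le\mu(I)+p_l$, and let $r\to\infty$. This gives

$$|S_m(I)|\le\Bigl(\sqrt{\mu(I)}+\sqrt{p_l}+\sum_{k\ge l}\sqrt{7dk\,p_k}\Bigr)\sqrt{2nu}+u/3,$$

and (1.3) follows from (4.1). □

PROOF OF LEMMA 2.2. Fix $1<\theta<2$ and $\varepsilon>0$. For integers $j,k\ge1$, apply Theorem 1.3 with sample size $\lfloor\theta^k\rfloor$, all side bounds equal to $c\theta^{-j/d}$, and

$$u=\theta\ln(\theta^j)+2\ln k.$$

The exceptional probabilities are $O(\theta^je^{-u})=O(\theta^{-(\theta-1)j}k^{-2})$, which is summable over $(j,k)$. So almost surely (1.4) fails for only finitely many pairs.

For large $n$, choose $j$ and $k$ with

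$$\theta^{k-1}<n\le\theta^k,\qquad\theta^{-j-1}<h_n\le\theta^{-j}.$$

By (2.1), $\ln k=o(L_n)$, so eventually $u\le\theta^2L_n$. Hence, almost surely, for all large $n$ and all $I\in\mathscr J(0,ca_n)$,

$$|\alpha_n(I)|\le\theta^{3/2}\bigl(\sqrt{\mu(I)}+\varepsilon\sqrt{2Mc^dh_n}\bigr)\sqrt{2L_n}+\frac{\theta^2L_n}{3\sqrt n}.$$

The last term is $o(\sqrt{h_nL_n})$ by (2.1), and $\mu(I)\le Mc^dh_n$. It remains to take $\theta-1$ and $\varepsilon$ small enough. □

PROOF OF LEMMA 2.3. Place $r\asymp1/h_n$ disjoint cubes $I_1,\dots,I_r$ of side $ca_n$ in $Q$. Let $N_j$ count the points $\xi_1,\dots,\xi_n$ in $I_j$. We first recall the proof of Mallows' (1968) inequality

$$\mathbb P(N_1\le z_1,\dots,N_r\le z_r)\le\prod_j\mathbb P(N_j\le z_j).\tag{4.4}$$

Given $N_r=k$, the other counts come from $n-k$ independent points with law $\mu(\cdot\mid I_r^c)$. So $\mathbb P(N_j\le z_j\text{ for all }j<r\mid N_r=k)$ is nondecreasing in $k$, whereas $1_{\{k\le z_r\}}$ is nonincreasing. These two functions of $N_r$ have nonpositive covariance, and (4.4) follows by induction.

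Now let $p=\mu(I_j)\asymp h_n$. For integers $k=np+z$ with $0\le z=o(np)$, Stirling's formula gives

$$\mathbb P(N_j=k)=\frac{1+o(1)}{\sqrt{2\pi np}}\exp\Bigl[-k\ln\frac k{np}-(n-k)\ln\frac{n-k}{n-np}\Bigr].$$

By Taylor's formula the exponent is $-(1+o(1))z^2/(2np)$. Sum over the first $\lfloor\sqrt{np}\rfloor$ integers exceeding $z_j=np+\tau\sqrt{2npL_n}$. For these, $z\sim\tau\sqrt{2npL_n}=o(np)$ by (2.1). Hence, uniformly in $j$,

$$\mathbb P(N_j>z_j)\ge e^{-(\tau^2+o(1))L_n}.$$

By (4.4), the probability that no $I_j$ has the required property is at most

$$\exp\bigl[-re^{-(\tau^2+o(1))L_n}\bigr]=\exp\bigl[-e^{(1-\tau^2+o(1))L_n}\bigr].$$

Since $L_n/\ln\ln n\to\infty$, this is eventually below $n^{-2}$. Apply the Borel–Cantelli lemma. □

This completes the proof of the main theorem. We turn to the two remaining consequences.

PROOF OF COROLLARY 1.4. Given $\kappa\ge1$, take $\varepsilon=\delta/(4\sqrt\kappa)$ and $u=(1-\delta)s^2/2$. Whenever $\mu(I)\le p$, $\mu(B)\le\kappa p$ and $s\le\delta\sqrt{np}$, the right side of (1.3) is at most

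$$\bigl[(1+\delta/4)\sqrt{1-\delta}+\delta/6\bigr]s\sqrt{np}\le s\sqrt{np}.$$

For (a), take $B=(\mathbf 0,\mathbf a]$, $p=H(\mathbf a)$ and $\kappa=1$.

For (b), take the sets (1.5), of which there are at most $2^d/h$, with $p=Mh$ and $\kappa=2^d$.

For (c), take the sets (1.5) with $a_i=c_2a$. For small $a$, uniform continuity gives $\sup_Bf\le2\inf_Bf$ for each of them. We may therefore use $p=\mu(I)$ and $\kappa=2(2c_2/c_1)^d$.

For (d), each rectangle in question has $\mu(I)\le a_*$ and lies in one of $\lceil1/a_*\rceil$ slabs $B$ of width $2a_*$, for which $\mu(B)\le2a_*$. With $\varepsilon=1$ and $u=\gamma s^2/a_*$, the right side of (1.3) is at most $(4\sqrt\gamma+\gamma c/3)s\sqrt n$. This is at most $s\sqrt n$ for small $\gamma$. □

PROOF OF THEOREM 3.1. We use two classical facts, needed only here.

(F1) A continuous function of finite Hardy–Krause variation on a compact cube is the distribution function of a finite signed measure on that cube (Aistleitner and Dick, 2015).

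(F2) For each $\gamma>0$ there are $x_0,\eta_0>0$ such that the following holds. If $X$ is a sum of independent centred variables bounded by one, and $v=\operatorname{Var}X$, then $\mathbb P(X>x\sqrt v)\ge e^{-(1+\gamma)x^2/2}$ for $x_0\le x\le\eta_0\sqrt v$. This is Kolmogorov's lower bound (Stout, 1974, Theorem 5.2.2).

The assertion is homogeneous in $K$, so we rescale to have $0\le K\le1$. Put $\sigma^2=\int K^2$ and $g_{\mathbf t,a}(\mathbf x)=K((\mathbf t-\mathbf x)/a)$, and write $\alpha_n(g)=\int g\,d\alpha_n$. We must show that

$$\sup_{\mathbf t\in I_0}\frac{|\alpha_n(g_{\mathbf t,a_n})|}{\sqrt{2\sigma^2f(\mathbf t)h_nL_n}}\to1.$$

As $a\to0$, both the second moment and the variance of $g_{\mathbf t,a}(\xi_1)$ are asymptotic to $\sigma^2f(\mathbf t)a^d$, uniformly on $I_0$. Lemma 1.1 holds, with the same proof, for functions $0\le g\le1$ with $\int g^2d\mu\le p$.

*Upper bound.* Take $\theta,j,k,u$ as in the proof of Lemma 2.2, and put $a'=\theta^{-j/d}$. Choose a $(\theta-1)a'$-net $T_j$ of $I_0$ with $O(\theta^j)$ points. By (1.2) and the same Borel–Cantelli argument, almost surely,

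$$|\alpha_n(g_{\mathbf t',a'})|\le(\theta^2+o(1))\sqrt{2\sigma^2f(\mathbf t')h_nL_n}\quad\text{uniformly in }\mathbf t'\in T_j.$$

Let $K$ be supported in $(-c,c)^d$ and put $\mathbf c=(c,\dots,c)$. By (F1) there is a finite signed measure $\rho$ on $[-c,c]^d$ with

$$g_{\mathbf t,a}=\int1_{(\mathbf t-a\mathbf c,\ \mathbf t-a\mathbf y]}\,\rho(d\mathbf y).$$

Let $\mathbf t'\in T_j$ be nearest to $\mathbf t$. Passing from $(\mathbf t,a_n)$ to $(\mathbf t',a')$ moves each face of these rectangles by $O((\theta-1)a_n)$. Each indicator therefore changes by a signed sum of at most $2d$ indicators of rectangles with sides $O(a_n)$ and measure $O((\theta-1)h_n)$. Apply Lemma 2.2 on a slightly enlarged $I_0$, with $\eta=\sqrt{\theta-1}$. Eventually, for all $\mathbf t\in I_0$,

$$|\alpha_n(g_{\mathbf t,a_n})-\alpha_n(g_{\mathbf t',a'})|\le C\sqrt{(\theta-1)h_nL_n},$$

with $C$ independent of $\theta$. Since $f(\mathbf t')/f(\mathbf t)\to1$ uniformly, the upper bound follows as $\theta\downarrow1$.

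*Lower bound.* Choose $r\asymp1/h_n$ points $\mathbf t_j\in I_0$ such that the functions $g_j=g_{\mathbf t_j,a_n}$ have disjoint supports. Put $Y_j=\sum_{i\le n}g_j(\xi_i)$. Inequality (4.4) holds for the $Y_j$. Indeed, given the number of observations in the support of $g_r$, the variable $Y_r$ is independent of the others, and the two conditional probabilities are again monotone in opposite directions. By (F2), for $0<\tau<1$ and uniformly in $j$,

$$\mathbb P\Bigl(\alpha_n(g_j)>\tau\sqrt{2\sigma^2f(\mathbf t_j)h_nL_n}\Bigr)\ge e^{-(\tau^2+o(1))L_n}.$$

As in Lemma 2.3, the probability that none of these events occurs is eventually below $n^{-2}$. Apply the Borel–Cantelli lemma and let $\tau\uparrow1$. □
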